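# A SHORT CONVERGENCE PROOF FOR SHIFTED BARRIER METHODS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill, Murray, Saunders and Wright showed that the primal and dual iterates of their shifted barrier method approach the optimal sets of any full-rank standard-form linear program with a nonempty bounded feasible region, degenerate or not. Their proof uses a four-way case analysis, three lemmas on the frequency of infeasible iterates, and a bound on the multipliers. We give a two-paragraph proof that needs none of these. The idea is to measure the duality gap at a limit point of the primal iterates instead of at the iterates themselves. The same argument covers approximate solution of the primal subproblems under a weaker accuracy test, and the dual method when the dual feasible region is nonempty and bounded.

## 1. Introduction

Consider a linear program in standard form,

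$$\text{LP}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge 0 .$$

A *shifted barrier method* replaces each bound $x_j\ge0$ by a term $-w_j\ln(x_j+s_j)$ in the objective. The *weight* $w_j$ and the *shift* $s_j$ are revised after each minimization. An iterate may violate its bounds by almost the size of the shifts, so a convergence proof must establish feasibility as well as optimality.

Gill, Murray, Saunders and Wright [GMSW87] take each weight to be the shift times the latest reduced cost, and adjust the shifts individually by a rule called Algorithm WS. Their main result (Theorem 2.1 of their report) assumes a bounded feasible region but allows degeneracy. It states that the distances of the primal and dual iterates from the optimal sets tend to zero.

With a common shift for all constraints, the iteration is Polyak's modified barrier method [Pol92]. Its convergence without nondegeneracy was studied by Powell [Pow95] for linear programs and by Jensen and Polyak [JP94] for convex programs. It is dual to an entropy-like proximal method; see Iusem, Svaiter and Teboulle [IST94] and Polyak and Teboulle [PT97]. Parameters that depend on the individual multipliers appear in Tseng and Bertsekas [TB93] and in Conn, Gould and Toint [CGT97]. The closest general theory known to us is that of Silva, Eckstein and Humes [SEH01], who also examine limit points one coordinate at a time. They require a stepsize bound tied to the curvature of the proximal term, which Algorithm WS does not enforce. We know of no proof for Algorithm WS other than the original one.

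That proof begins with an identity for the increase in the dual objective. The identity gives $z_j^k(x_j^k)^2\to0$, where $x^k$ is the primal iterate and $z^k$ is the vector of reduced costs. Two difficulties then arise.

- To conclude that the gap $(x^k)^Tz^k$ tends to zero, the proof uses boundedness of the multipliers, for which the report refers to Stewart [Ste89]. Such a bound is not immediate, since the dual optimal set is unbounded when LP has no strictly positive feasible point.
- To find an asymptotically feasible subsequence, the proof distinguishes four kinds of behavior of $\{x_j^k\}$. The last kind requires a counting argument that fills a three-lemma appendix.

Our aim is to remove both difficulties. We keep two ideas from [GMSW87]: the identity just mentioned, and the observation that a vanishing shift excludes a negative limit. The change is to apply them at once to an arbitrary limit point $\bar x$ of $\{x^k\}$, and to examine $\bar x^Tz^k$ in place of $(x^k)^Tz^k$. A component with $\bar x_j=0$ is feasible and contributes nothing to this gap, however large $z_j^k$ may be. For every other component, both the reduced cost and the shift vanish along the subsequence. Feasibility and optimality therefore follow together.

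Section 2 proves the main theorem and then treats approximate solutions. The only preparation is a standard fact about polyhedra and a simple property of Algorithm WS, both proved here. Section 3 treats the dual method. Section 4, on which nothing else depends, examines the condition imposed on the shifts.

### 1.1. Notation and preliminaries

Throughout, $A$ is an $m\times n$ matrix of rank $m$, and LP has a solution. Its dual is

$$\text{DLP}\qquad \underset{\pi\in\mathbb R^m}{\text{maximize}}\ \ b^T\pi\quad\text{subject to}\quad z\equiv c-A^T\pi\ge0 .$$

We write $\mathcal X^*$ and $\Pi^*$ for the two optimal sets, $v^*$ for the common optimal value, and $z^k$ for $c-A^T\pi^k$. Whenever $Ax=b$, we have $c^Tx-b^T\pi=x^Tz$.

Besides duality, we use two textbook facts [Sch86, Chapters 7–8]. First, a nonempty bounded polyhedron stays bounded when the right-hand sides of its inequalities are relaxed, because its recession cone does not change. Second, every nonempty polyhedron is the sum of a polytope and a finitely generated cone. The latter yields the following case of Hoffman's error bound [Hof52], which [GMSW87] uses implicitly.

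**Lemma 1.1.** *Let $f^Ty$ attain its minimum $f^*$ over a polyhedron $Q$, and let $Q^*$ be the set of minimizers. There is a constant $\gamma$ such that $\operatorname{dist}(y,Q^*)\le\gamma\,(f^Ty-f^*)$ for all $y\in Q$.*

**Proof.** Fix $y^*\in Q^*$ and finitely many points $u_i$ and rays $r_l$ that generate $Q$. Write $y=\sum\lambda_iu_i+\sum\tau_lr_l$, with $\lambda\ge0$, $\tau\ge0$ and $\sum\lambda_i=1$. Then

$$f^Ty-f^*=\sum_i\lambda_i(f^Tu_i-f^*)+\sum_l\tau_l\,f^Tr_l ,$$

and every term is nonnegative. In the expression for $y$, replace each $u_i$ with $f^Tu_i>f^*$ by $y^*$, and delete each $r_l$ with $f^Tr_l>0$. The resulting point lies in $Q^*$. Each change moves the point by $\lambda_i\|u_i-y^*\|$ or $\tau_l\|r_l\|$, which is a fixed multiple of the corresponding term above. ∎

## 2. The Primal Shifted Barrier Method

In this section the feasible region of LP is assumed to be bounded, as in [GMSW87].

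### 2.1. The subproblems and the shifts

The method starts from shifts $s^1>0$ and an estimate $\pi^0$ with $z^0>0$, so that the first weights are positive. For $k\ge1$, the point $x^k$ solves

$$\text{SBP}\qquad \underset{x}{\text{minimize}}\ \ c^Tx-\sum_{j=1}^n w_j^k\ln(x_j+s_j^k)\quad\text{subject to}\quad Ax=b,$$

where $w_j^k=z_j^{k-1}s_j^k$, and $\pi^k$ is the multiplier vector of the equality constraints.

Suppose that $z^{k-1}>0$ and $s^k>0$. The domain $\{x: Ax=b,\ x+s^k>0\}$ is nonempty and bounded. On it the objective is strictly convex, and tends to $+\infty$ as any $x_j+s_j^k$ tends to zero. Hence $(x^k,\pi^k)$ exists, and is the unique solution of the optimality conditions

$$Ax^k=b,\qquad x^k+s^k>0,\qquad z_j^k(x_j^k+s_j^k)=z_j^{k-1}s_j^k\quad(1\le j\le n). \tag{2.1}$$

In particular $z^k>0$. By induction, the method is well defined for any positive shifts, and every $\pi^k$ is dual feasible. We shall use the last equation of (2.1) in the form

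$$z_j^{k-1}-z_j^k=\frac{z_j^kx_j^k}{s_j^k}. \tag{2.2}$$

The shift rule of [GMSW87] has parameters $0<\nu<1$, $\theta>0$ and $\rho>0$. For each $j$ it keeps a counter $n_j$ and a threshold $a_j$, with $a_j=\nu z_j^0$ initially.

**Algorithm WS** (applied to each $j$ after the $k$-th subproblem)

1. Set $\sigma_1=\sigma_2=s_j^k$ and $\mu_j=\min\{z_j^0,\dots,z_j^k\}$.
2. If $x_j^k<-\theta/k$, add one to $n_j$. Otherwise, if $x_j^k>\rho\mu_j$ and $n_j>0$, set $\sigma_1=\nu\rho\mu_j$ and $n_j=0$.
3. If $z_j^k<\min\{z_j^{k-1},a_j\}$, set $\sigma_2=\nu s_j^k$ and multiply $a_j$ by $\nu$.
4. Set $s_j^{k+1}=\min\{\sigma_1,\sigma_2\}$.

We need only two properties of this rule. They are stated without proof in [GMSW87, Lemma 2.2].

**Lemma 2.1.** *If Algorithm WS is applied to positive vectors $z^k$, starting from $s^1>0$, then*

(S1) *there is a constant $M$ such that $0<s_j^k\le M$ for all $j$ and $k$; and*

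(S2) *for each $j$, if $\inf_k z_j^k=0$ then $s_j^k\to0$.*

**Proof.** Since $\sigma_1>0$ and $0<\sigma_2\le s_j^k$, the shifts are positive and nonincreasing. This gives (S1).

Let $\inf_kz_j^k=0$, and suppose that the test in Step 3 succeeds only finitely often. Then $a_j$ stays above some $a>0$. But $z_j^k<\min\{a,z_j^0,\dots,z_j^{k-1}\}$ for infinitely many $k$, and the test succeeds at each such $k$, a contradiction. Thus $s_j^{k+1}\le\nu s_j^k$ infinitely often, which gives (S2). ∎

### 2.2. Convergence of the primal method

The next theorem contains Theorem 2.1 of [GMSW87].

**Theorem 2.1.** *(Exact solution of the subproblems.) Let the feasible region of LP be nonempty and bounded, and let $z^0>0$. Let $x^k$ solve SBP with multipliers $\pi^k$, where the shifts come from Algorithm WS or from any other rule satisfying (S1) and (S2). Then*

$$\lim_{k\to\infty}\operatorname{dist}(x^k,\mathcal X^*)=0\quad\text{and}\quad\lim_{k\to\infty}\operatorname{dist}(\pi^k,\Pi^*)=0 .$$

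**Proof.** From $Ax^k=b$ and (2.2),

$$b^T\pi^k-b^T\pi^{k-1}=(x^k)^T(z^{k-1}-z^k)=\sum_{j=1}^n\frac{z_j^k(x_j^k)^2}{s_j^k}. \tag{2.3}$$

Since $z^k>0$, the sequence $\{b^T\pi^k\}$ is nondecreasing and bounded above by $v^*$. Its increments therefore tend to zero, and (S1) gives

$$z_j^k(x_j^k)^2\to0\quad\text{for every } j. \tag{2.4}$$

The iterates lie in the bounded set $\{x:Ax=b,\ x_j\ge-M\text{ for all }j\}$. Let $\bar x$ be any limit point, say $x^k\to\bar x$ along a subsequence $K$. If $\bar x_j\ne0$, then $z_j^k\to0$ along $K$ by (2.4), so $s_j^k\to0$ by (S2), and $x_j^k>-s_j^k$ forces $\bar x_j>0$. Thus $\bar x$ is feasible, and

$$c^T\bar x-b^T\pi^k=\sum_{j:\ \bar x_j\ne0}\bar x_jz_j^k\ \to\ 0\quad\text{along }K .$$

Because $b^T\pi^k\le v^*\le c^T\bar x$, the point $\bar x$ is optimal and the monotone sequence $\{b^T\pi^k\}$ converges to $v^*$. All limit points of the bounded sequence $\{x^k\}$ are therefore optimal, which gives the first limit. Lemma 1.1, applied to DLP, gives the second. ∎

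Since (2.3) was used only as a lower bound on the increase in $b^T\pi^k$, the proof extends directly to inexact iterates.

**Theorem 2.2.** *(Approximate solution of the subproblems.) Keep the assumptions of Theorem 2.1 on LP, $z^0$ and the shifts, and fix $\beta>0$. The conclusions hold for any sequence $(x^k,\pi^k)$ such that, for all $k\ge1$,*

(a) $Ax^k=b$ *and* $x^k+s^k>0$;

(b) $\displaystyle b^T\pi^k-b^T\pi^{k-1}\ge\beta\sum_{j=1}^n\frac{z_j^{k-1}(x_j^k)^2}{x_j^k+s_j^k}$; *and*

(c) $\displaystyle\Big|z_j^k-\frac{z_j^{k-1}s_j^k}{x_j^k+s_j^k}\Big|<\frac{z_j^{k-1}s_j^k}{x_j^k+s_j^k}$ *for every* $j$.

**Proof.** Condition (c) says that $0<z_j^k<2z_j^{k-1}s_j^k/(x_j^k+s_j^k)$. Hence $z^k>0$, and (b) gives

$$b^T\pi^k-b^T\pi^{k-1}\ge\frac\beta2\sum_{j=1}^n\frac{z_j^k(x_j^k)^2}{s_j^k}.$$

With this inequality in place of (2.3), the proof of Theorem 2.1 applies unchanged. ∎

The left side of (c) is the magnitude of a component of the gradient of the Lagrangian of SBP. Theorem 2.2 of [GMSW87] has the same three conditions, with an additional factor $1/(2\,k!)$ on the right side of (c). That factor is therefore unnecessary.

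## 3. The Dual Shifted Barrier Method

We now assume that the feasible region of DLP, instead of that of LP, is bounded. Given $x^0>0$ and positive shifts, let $\pi^k$ solve

$$\text{DSBP}\qquad \underset{\pi}{\text{minimize}}\ \ -b^T\pi-\sum_{j=1}^n w_j^k\ln\big((c-A^T\pi)_j+s_j^k\big),$$

where $w_j^k=x_j^{k-1}s_j^k$, and put $x_j^k=w_j^k/(z_j^k+s_j^k)$. The minimizer exists and is unique for the reasons given in Section 2.1. The gradient of the objective at $\pi^k$ is $Ax^k-b$, so that

$$Ax^k=b,\qquad x^k>0,\qquad z^k+s^k>0,\qquad x_j^{k-1}-x_j^k=\frac{x_j^kz_j^k}{s_j^k}. \tag{3.1}$$

The following result contains Theorem 3.1 of [GMSW87].

**Theorem 3.1.** *(Exact solution of the dual subproblems.) Let the feasible region of DLP be nonempty and bounded, and let $x^0>0$. Suppose that (S1) holds, and that $s_j^k\to0$ whenever $\inf_kx_j^k=0$. Then the iterates defined by DSBP satisfy $\operatorname{dist}(x^k,\mathcal X^*)\to0$ and $\operatorname{dist}(\pi^k,\Pi^*)\to0$.*

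**Proof.** For $k\ge2$, (3.1) gives

$$c^Tx^{k-1}-c^Tx^k=(z^k)^T(x^{k-1}-x^k)=\sum_{j=1}^n\frac{x_j^k(z_j^k)^2}{s_j^k}.$$

Thus $\{c^Tx^k\}_{k\ge1}$ is nonincreasing. It is bounded below by $v^*$, so $x_j^k(z_j^k)^2\to0$ for every $j$.

The sequence $\{\pi^k\}$ is bounded because $z_j^k\ge-M$ for all $j$. Let $\pi^k\to\bar\pi$ along a subsequence $K$, and put $\bar z=c-A^T\bar\pi$. If $\bar z_j\ne0$, then $x_j^k\to0$ along $K$, so $s_j^k\to0$ and $\bar z_j>0$. Hence $\bar\pi$ is dual feasible, and $c^Tx^k-b^T\bar\pi=\bar z^Tx^k\to0$ along $K$. It follows that every limit point $\bar\pi$ is optimal and that $c^Tx^k\to v^*$. Lemma 1.1, applied to LP, completes the proof. ∎

## 4. The Role of the Shifts

We return to the primal method with exact solutions. Step 2 of Algorithm WS may be deleted without affecting Lemma 2.1 or Theorem 2.1. Condition (S2), on the other hand, cannot simply be omitted. Consider the problem

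$$\text{minimize}\ \ x_1+x_2\quad\text{subject to}\quad x_1+x_2=1,\quad x_3-x_1=2,\quad x\ge0 .$$

Its reduced-cost vectors are exactly those with $z_2=z_1+z_3$. The following sequences satisfy (2.1) for every $k\ge1$:

| | $s^k$ | $x^k$ | $z^k$ |
|---|---|---|---|
| $k$ odd | $(3,\ 2,\ 3/7)$ | $(-1,\ 2,\ 1)$ | $2^{-k}(3,\ 6,\ 3)$ |
| $k$ even | $(1/10,\ 1/2,\ 25/2)$ | $(1/2,\ 1/2,\ 5/2)$ | $2^{-k}(1,\ 6,\ 5)$ |

The shifts satisfy (S1), yet $\{x^k\}$ has an infeasible limit point.

The longer argument in [GMSW87] is arranged so that dual convergence is obtained without (S2). For nonincreasing shifts, such as those of Algorithm WS with Step 3 deleted, this too has a short proof. It is the standard Kullback–Leibler estimate for entropy-like proximal methods (see [IST94, PT97]), with the shifts inserted as coordinate weights.

**Theorem 4.1.** *(Dual convergence with nonincreasing shifts.) Let the feasible region of LP be nonempty and bounded, let $z^0>0$, and let each subproblem SBP be solved exactly. If $0<s^{k+1}\le s^k$ for all $k$, then $\operatorname{dist}(\pi^k,\Pi^*)=O(1/k)$.*

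**Proof.** Fix $\pi^*\in\Pi^*$, with reduced costs $z^*$. For $t>0$ define $d_j(t)=t-z_j^*-z_j^*\ln(t/z_j^*)$, or $d_j(t)=t$ if $z_j^*=0$. This function is convex and nonnegative, with derivative $1-z_j^*/t$. Put $H_k=\sum_js_j^{k+1}d_j(z_j^k)$. Monotonicity of the shifts, convexity and (2.2) give

$$H_{k-1}-H_k\ \ge\ \sum_{j=1}^n s_j^k\Big(1-\frac{z_j^*}{z_j^k}\Big)(z_j^{k-1}-z_j^k)\ =\ (z^k-z^*)^Tx^k\ =\ v^*-b^T\pi^k .$$

By (2.3), the right side is nonincreasing in $k$. Summation therefore yields $k\,(v^*-b^T\pi^k)\le H_0$, and Lemma 1.1 gives the result. ∎
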